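\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\red}{\mathrm{red}}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\begin{document}
\title{Strategy-Robust Aggregation Needs a Two-Thirds Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a large crowd answers several multi-choice questions, its reporting strategies move all the answer distributions by one unknown linear map. Kong's Determinant MaxImization (DMI)-clustering returns the same grouping of the questions whatever this map is. We ask when the grouping can be guaranteed to be \emph{correct}. Suppose that every option is the right answer to some question, and that on each question at least a fraction $p$ of the crowd privately holds the right answer. We show that the critical value is $p=2/3$, for any number of options and any class sizes. Above $2/3$, a new strategy-invariant method recovers the true grouping exactly in polynomial time. For $1/2<p\le 2/3$, every method can be forced to err on nearly a quarter of the questions, and it is NP-hard even to find a grouping that explains the data. DMI-clustering itself needs a larger majority when the classes are unbalanced. If class sizes differ by a factor of $r$, its critical value lies between $1-1/(2+r)$ and $1-1/(2+\sqrt{r^2+7})$, again for any number of options.
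\end{abstract}

\section{Introduction}

Suppose a platform asks many people to rate a list of products and cannot check their ratings. If people are honest and more than half of them judge each product correctly, plurality vote finds every right answer. But some people click ``good'' without looking, and others soften every ``bad'' to ``so so''. Plurality vote then has no guarantee. Nor does the ``surprisingly popular'' method \cite{prelec}, which strategies can defeat even when everybody privately knows the right answer \cite[Section 1]{kong21}.

Kong \cite{kong21} observed that in a large crowd such behavior applies the same linear map to the answer distribution of every task. An affine-invariant clustering of the tasks is therefore unaffected by it, and a few verified tasks suffice to name the clusters. Kong's DMI-clustering is such a method. However, an invariant output need not be the right output. The correctness guarantee in \cite{kong21}, called legality, covers the case where all tasks with the same right answer have \emph{identical} answer distributions. Two examples show what can happen once tasks vary in difficulty.

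\begin{example}\label{ex:two}
Three products receive 25\%, 50\% and 75\% ``good'' ratings. In one explanation, the honest rates are $0,\frac13,\frac23$, and a quarter of the crowd always says ``good''. In another, the honest rates are $\frac13,\frac23,1$, and a quarter of the crowd always says ``bad''. The middle product is bad by a two-thirds majority in the first explanation and good by a two-thirds majority in the second.
\end{example}

\begin{example}\label{ex:dmi}
An honest crowd rates 100 products. Three good products receive 95\% ``good'', one bad product receives 5\%, and 96 bad products receive 0\%. With two options, DMI-clustering cuts at the average, which is 2.9\%. It groups the product with 5\% approval together with the good ones.
\end{example}

The first failure is unavoidable, while the second is particular to the method. So we ask: \emph{how large an honest majority is needed to recover the right answers under unknown strategies, and how large a majority does DMI-clustering need?}

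With two options the first question is easy. The data lie on a line, and above two-thirds the largest gap separates the classes. With more options, a strategy can shrink different directions by very different amounts, so observed distances say little. One might expect the required majority to grow with the number of options. It does not.

\paragraph{Our results} Let each of $k$ options be the right answer to some task, and let the right answer have honest support at least $p>1/2$ on every task. The remaining support may be spread arbitrarily, and differently on each task.
\begin{description}
\item[Above two-thirds \& Exact recovery] For $p>2/3$, a strategy-invariant polynomial-time method recovers all the right answers up to renaming. It needs no knowledge of $p$ or of the class sizes. For every $k\ge2$, no method can do this at $p=2/3$ (Theorem~\ref{thm:main}).
\item[Below two-thirds \& Hardness] For every rational $p\in(1/2,2/3]$, it is NP-hard to find answers consistent with the data when $k$ is part of the input. The problem stays hard, under randomized reductions, when the solution is unique (Theorem~\ref{thm:hard}).
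\item[DMI-clustering \& Imbalance] If class sizes differ by a factor of at most $r$, the truth is guaranteed to be a fixed point of Kong's k-cofactors heuristic for $p>1-1/(2+r)$, and this value is sharp. It is the unique global optimum for $p>1-1/(2+\sqrt{r^2+7})$ (Theorem~\ref{thm:dmi}). For instance, at $r=10$ the majority that DMI-clustering needs is between 91.6\% and 92\%.
\end{description}

The main idea is to work with the linear dependencies among the tasks' answer distributions, which strategies cannot change. Above two-thirds, more than half of the weight of every dependency must cancel inside the true classes. A linear program can then tell whether a task is the last of its class, without knowing the classes.

\subsection{Related Work}

The closest work is Kong \cite{kong21}, from which we take the model, the reduction to clustering, DMI-clustering and k-cofactors. That work builds on the DMI-Mechanism \cite{kong20}. Like both, we assume that each agent uses one strategy for all her tasks; Frongillo \cite{frongillo} studies the mechanism's incentives without this assumption. In the model of Dawid and Skene \cite{ds}, a task's answer distribution depends only on its true label, which is the case covered by legality.

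Brubaker and Vempala \cite{bv} prove a recovery theorem for an affine-invariant clustering algorithm. They treat Gaussian mixtures and require an overlap of order $w^3/k^3$, up to a logarithm, where $w$ is the smallest mixing weight. Our condition is deterministic and involves neither $k$ nor $w$.

Locating a simplex from noisy points is also the subject of near-separable nonnegative matrix factorization, where linear programming is a standard tool \cite{agkm,brrt,gl,mizutani}. That model is more general in allowing mixtures of the vertices. The guarantees in these papers are sufficient conditions that compare the observed noise with the conditioning of the vertices. For example, Mizutani \cite{mizutani} tolerates noise $\kappa\omega/(578(k+1))$ for conditioning parameters $\kappa,\omega$. In our setting the crowd controls the conditioning, and we seek the exact threshold for labeling every point. Selecting the largest simplex spanned by the data is Winter's heuristic \cite{winter}. Vavasis \cite{vavasis} proved NP-hardness of a different simplex-fitting problem, also with gadgets that have two rigid positions.

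Our cancellation inequality is analogous to the null space property in compressed sensing \cite{cdd}, and $\ell_1$ representations of points by other points are the basis of sparse subspace clustering \cite{ev}. The determinant estimate in Lemma~\ref{lem:volume} is a case of Schinzel's inequality \cite{schinzel}. We know of no earlier statement of the thresholds proved here.

\section{Redundancy Elimination (RE) Clustering}

This section presents a method that discards tasks until one task of each class remains, and then classifies all tasks by their coordinates with respect to the survivors.

\paragraph{Setting} There are $n$ tasks with $k\ge2$ options each. A \emph{labeling} is a surjection $\ell:[n]\to[k]$. We compare labelings up to renaming of the labels. Vectors are rows, $e_c$ is a standard basis vector, and $\|z\|_+$ is the sum of the positive entries of $z$. If the entries of $z$ sum to zero, then $\|z\|_+=\|z\|_1/2$.

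\paragraph{Model} Row $h_t$ of the row-stochastic matrix $\HH\in\mathbb{R}^{n\times k}$ is the distribution of private answers to task $t$. The crowd's average strategy is an invertible row-stochastic matrix $\St$. As in the large-crowd limit of \cite{kong21}, we observe only $\A=\HH\St$, with rows $a_t$.

\begin{algorithm}[H]
\DontPrintSemicolon
\KwInput{a row-stochastic $\A\in\mathbb{R}^{n\times k}$ of rank $k$}
\KwOutput{a labeling of the tasks}
$R\leftarrow[n]$\;
\While{$|R|>k$}{
For each $t\in R$, compute
$\red_R(t)=\max\{z_t: z\in\mathbb{R}^R,\ \sum_{i\in R}z_ia_i=0,\ \|z\|_1\le2\}$\;
Remove from $R$ a task with the largest $\red_R(t)$\;
}
Write each $a_t$ as $\sum_{i\in R}\lambda_{ti}a_i$, and put $t$ in the cluster of an $i$ that maximizes $\lambda_{ti}$\;
\caption{\textbf{RE-clustering} (ties are broken by task index)}
\end{algorithm}

\begin{definition}[Consistent and tight labelings]
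For $p>1/2$, a labeling $\ell$ is \emph{$p$-consistent} with $\A$ if $\A=\HH\St$ for some $\HH,\St$ as above with $h_t(\ell(t))\ge p$ for all $t$. It is \emph{$\theta$-tight} for a row-stochastic $\A$ if some invertible $\T$ satisfies $\|a_t\T-e_{\ell(t)}\|_1\le\theta$ for all $t$.
\end{definition}

A $p$-consistent labeling is $\theta$-tight with $\theta=(1-p)/p$. Indeed, for $\T=\St^{-1}/p$ the vector $a_t\T-e_{\ell(t)}=h_t/p-e_{\ell(t)}$ is nonnegative and sums to $1/p-1$. Thus $p>2/3$ corresponds to $\theta<1/2$.

\begin{theorem}\label{thm:main}
RE-clustering runs in polynomial time on rational inputs and has the following properties.
\begin{description}
\item[Invariant] Its outputs on $\A$ and $\A\St$ agree for every input $\A$ and every invertible strategy $\St$.
\item[Exact] If $\ell$ is $\theta$-tight with $\theta<1/2$, in particular if $\ell$ is $p$-consistent with $p>2/3$, the output is $\ell$. This also holds if $R$ is initialized to any set that contains every label.
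\item[Optimal] For every $k\ge2$, $N\ge1$ and $p\in(1/2,2/3]$, there is an input with $4N+k-2$ tasks and two $p$-consistent labelings, such that every randomized method mislabels at least $N$ tasks in expectation for one of them.
\end{description}
\end{theorem}

Verifying $k-1$ of the surviving tasks then names all the clusters. The theorem also allows us to relax two idealizations in the model.

\begin{corollary}[Finite crowds and exceptional tasks]\label{cor:robust}
Let $\ell$ be $p$-consistent with $\A=\HH\St$, where $p>2/3$, and let $\delta\in(0,1)$.
\begin{enumerate}
\item Let $L=\max_c\|e_c\St^{-1}\|_1$. Replace each $a_t$ by the empirical distribution of $m$ independent samples from it. If $m\ge 8L^2(k+\ln(n/\delta))/(3p-2)^2$, then RE-clustering returns $\ell$ with probability at least $1-\delta$.
\item Suppose each class has at least $N\ge\ln(k/\delta)$ tasks, and $b$ further tasks with arbitrary feedback are mixed in. Initialize $R$ by keeping each task independently with probability $\ln(k/\delta)/N$. Then all the original tasks are labeled correctly with probability at least $1-\delta-b\ln(k/\delta)/N$.
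\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
For the first part, put $\epsilon=(3p-2)/(2L)$. By Hoeffding's inequality and a union bound over tasks and sets of options, all rows have $\ell_1$ error less than $\epsilon$, except with probability $n2^ke^{-m\epsilon^2/2}\le\delta$. Then $\T=\St^{-1}/p$ shows that $\ell$ is $\theta$-tight for some $\theta<(1-p+L\epsilon)/p=1/2$.

For the second part, $R$ misses some class with probability at most $\delta$, and contains an added task with probability at most $b\ln(k/\delta)/N$. If neither happens, the added tasks do not affect the labels of the others.
\end{proof}

The proof of the theorem rests on the next lemma. Let $K_c$ be the convex hull of the rows of $\A$ with label $c$.

\begin{lemma}\label{lem:geometry}
Let $\ell$ be $\theta$-tight with $\theta<1$, and put $\rho=\theta/(1-\theta)$. Choose any $x_c\in K_c$ for each $c$.
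\begin{enumerate}
\item[(i)] The points $x_1,\dots,x_k$ form a basis of $\mathbb{R}^k$.
\item[(ii)] If $y=\sum_j\lambda_jx_j\in K_c$, then $\lambda_c>0$ and $\sum_{j\ne c}\max(\lambda_j,0)\le\rho\lambda_c$.
\item[(iii)] If $y,y'\in K_c$ and $y-y'=\sum_j\delta_jx_j$, then $\sum_j\delta_j=0$ and $\|\delta\|_+\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any dependency $\sum_iz_iy_i=0$ with $y_i\in K_{c_i}$. Let $Z=\sum_iz_ie_{c_i}$ collect its coefficients by class. Each $y_i$ has coordinate sum one, so both $z$ and $Z$ sum to zero. By convexity, $y_i\T=e_{c_i}+u_i$ with $\|u_i\|_1\le\theta$. Hence $Z=-\sum_iz_iu_i$, which gives the \emph{cancellation inequality}
\begin{equation}\label{eq:cancel}
\|Z\|_+\le\theta\|z\|_+.
\end{equation}

For (i), a dependency among the $x_c$ has $Z=z$, so $z=0$.

For (ii), let $P=\sum_{j\ne c}\max(\lambda_j,0)$. The dependency $\sum_j\lambda_jx_j-y=0$ has $Z=\lambda-e_c$. So $P\le\theta(P+\max(\lambda_c,0))$, that is, $P\le\rho\max(\lambda_c,0)$. Since $\sum_j\lambda_j=1$, this forces $\lambda_c>0$.

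For (iii), the dependency $\sum_j\delta_jx_j-y+y'=0$ has $Z=\delta$. So $\|\delta\|_+\le\theta(\|\delta\|_++1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
While $|R|>k$, some dependency exists, so the removed task has positive redundancy and lies in the span of the others. The final $R$ therefore indexes a basis. The algorithm solves $O(n^2)$ linear programs of polynomial size. Neither the dependencies nor the coefficients $\lambda_{ti}$ change when $\A$ is multiplied by $\St$, which proves invariance.

For exactness, suppose that $R$ contains every label, and let $t\in R$ have label $c$. If no other task in $R$ has label $c$, every feasible $z$ has $z_t=Z_c$ and $\|z\|_+\le1$. By \eqref{eq:cancel},
\[\red_R(t)\le\theta.\]
Suppose instead that another task $t'\in R$ has label $c$. Choose one task of each label from $R$, using $t$ for label $c$, and let $\lambda$ be the coordinates of $a_{t'}$ in this basis. Put coefficients $\lambda$ on the basis and $-1$ on $t'$, and divide by $\|\lambda\|_+$. The result is feasible, so Lemma~\ref{lem:geometry}(ii) gives
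\[\red_R(t)\ge\frac{\lambda_c}{\|\lambda\|_+}\ge\frac1{1+\rho}=1-\theta.\]
When $|R|>k$, a task of the second kind exists. Since $1-\theta>\theta$, the algorithm removes one of these, and $R$ still contains every label. Thus it ends with exactly one task per class. As $\rho<1$, Lemma~\ref{lem:geometry}(ii) shows that every task has its unique largest coordinate on the survivor of its own class.

For optimality, take $N$, $2N$ and $N$ copies of the three products in Example~\ref{ex:two}. For each of the other $k-2$ options, add one unanimous task, and let both strategies report that option truthfully. The two explanations give the same $\A$, and their labelings disagree on at least $2N$ tasks under every renaming. By the triangle inequality, the distances from any output to the two labelings sum to at least $2N$.
\end{proof}

\section{Below Two-Thirds \& Hardness}

Below the threshold, one could still hope to find some consistent labeling, or to find the right one whenever the data happen to determine it. This section shows that both tasks become hard at the same value of $p$.

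\begin{theorem}\label{thm:hard}
Fix a rational $p\in(1/2,2/3]$. Given a rational row-stochastic $\A$, it is NP-hard to decide whether a $p$-consistent labeling exists, and to find one when it does. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds it even under the promise that it is unique up to renaming.
\end{theorem}

\begin{proof}
Take a CNF formula in which each clause is nonempty and involves distinct variables. We build a matrix whose $p$-consistent labelings, up to renaming, correspond bijectively to the satisfying assignments. The assignment can be read off from the labeling. This proves the first two claims. The last follows from the theorem of Valiant and Vazirani \cite{vv} that solving uniquely satisfiable formulas in polynomial time implies $\mathrm{NP}=\mathrm{RP}$.

\emph{Construction.} Put $\eta=1-p$ and $g=2p-1$. Then $0<g\le\eta$ and $\eta+g/2=1/2$. There is one option for each literal and one for each clause. For a literal $x$, define
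\[y_x(\tau)=(\tfrac12+\tau)e_x+(\tfrac12-\tau)e_{\bar x},\qquad\text{so that } y_{\bar x}(\tau)=y_x(-\tau).\]
A \emph{segment} will mean $M+1$ equally spaced points including the two endpoints, where $M>1/g$ is a fixed integer. Let $\B$ have the following rows:
\begin{itemize}
\item for each literal $x$, the segment from $y_x(g)$ to $y_x(\eta)$;
\item for each variable $v$, the midpoint $y_v(0)$;
\item for each clause $\gamma$ with $d$ literals, the segment from $e_\gamma$ to
\[w_\gamma=(1-d\kappa)e_\gamma+\kappa\sum_{x\in\gamma}y_x(p),\qquad\text{where }\kappa=\frac{\eta}{d+(d-1)g}.\]
\end{itemize}
Let $\St_0=(1-\epsilon)\mathbf{J}/k+\epsilon\mathbf{I}$, where $\mathbf{J}$ is the all-ones matrix and $\epsilon=1/(3k)$. It maps every vector with sum one and entries at least $-2$ to a probability vector. The instance is $\A=\B\St_0$.

\emph{From an assignment to a labeling.} Given a satisfying assignment, define a linear map $\T$ on the literal coordinates by
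\begin{equation}\label{eq:shift}
y_x(\tau)\T=
\begin{cases}
y_x(\tau+g/2)&\text{if $x$ is false},\\
y_x(\tau-g/2)&\text{if $x$ is true}.
\end{cases}
\end{equation}
The formulas for $x$ and $\bar x$ agree. The segment of $x$ is mapped to probability vectors with $x$-coordinate at least $p$. Each midpoint is mapped to a probability vector with weight $p$ on the false literal. Moreover,
\begin{equation}\label{eq:probe}
y_x(p)\T=e_x\ \text{ if $x$ is true},\qquad y_x(p)\T=(1+g)e_x-ge_{\bar x}\ \text{ if $x$ is false}.
\end{equation}
For a clause $\gamma$ with $F\le d-1$ false literals, put $\beta=\kappa g/(1-d\kappa)$ and
\[e_\gamma\T=(1-F\beta)e_\gamma+\beta\sum_{x\in\gamma\text{ false}}e_{\bar x}.\]
This cancels the negative terms that \eqref{eq:probe} contributes to $w_\gamma\T$. So $w_\gamma\T$ is a probability vector with $\gamma$-coordinate $1-d\kappa-F\kappa g\ge p$. Dividing by $1-d\kappa$ shows that $1-F\beta\ge p$ as well. By convexity, the whole segment of $\gamma$ is mapped to probability vectors with $\gamma$-coordinate at least $p$.

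The matrix $\T$ is block triangular and invertible, with row sums one. On the literal coordinates its inverse is the opposite shift, whose entries have absolute value at most $7/6$. Its clause rows satisfy
\[e_\gamma\T^{-1}=\frac{e_\gamma-\beta\sum_{x\in\gamma\text{ false}}e_{\bar x}\T^{-1}}{1-F\beta},\qquad F\beta<\tfrac12.\]
Thus all entries of $\T^{-1}$ are at least $-2$, and $\St=\T^{-1}\St_0$ is an invertible strategy. The factorization $\A=(\B\T)\St$ gives a $p$-consistent labeling.

\emph{From a labeling to an assignment.} Let $\A=\HH\St$ witness a $p$-consistent labeling, so $\HH=\B\T$ with $\T=\St_0\St^{-1}$. Along a segment, each column of $\HH$ is affine with values in $[0,1]$, so it changes by less than $g$ in each step. Rows with different labels differ by at least $g$ in some coordinate. Hence every segment carries a single label.

The rows belonging to one variable span two dimensions, so they carry at most two labels by Lemma~\ref{lem:geometry}(i). All $k$ labels occur. By counting, each variable carries exactly two labels, each clause carries one, and no label is shared. The two segments of a variable have different labels, since otherwise the midpoint would have the same label by convexity. Rename the labels after their segments. Declare a literal false if it labels its variable's midpoint, and true otherwise. This assignment determines the labeling.

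Let $x$ be false, and let $f(\tau)$ be the $x$-coordinate of $y_x(\tau)\T$. We have $f(-g)\le\eta$ and $f(0)\ge p$, so $f$ has slope at least one. Since also $f(\eta)\le1=p+\eta$, we get $f(\tau)=p+\tau$. It follows that $y_x(\eta)\T=e_x$ and $y_x(-g)\T=\eta e_x+pe_{\bar x}$. These two values force \eqref{eq:shift}, and hence \eqref{eq:probe}.

Suppose all $d$ literals of a clause $\gamma$ are false. Since $e_\gamma\T$ is a row of $\HH$, it is nonnegative. By \eqref{eq:probe}, the probability vector $w_\gamma\T$ then has weight at least $d\kappa(1+g)>\eta$ on the literals of $\gamma$. This contradicts its having weight at least $p$ on $\gamma$. So the assignment is satisfying.
\end{proof}

\section{DMI-clustering vs.\ RE-clustering}

For a row-stochastic $\A$ of rank $k$, DMI-clustering maximizes the score $|\det(\CC^\top\A)|$ over the $0$--$1$ matrices $\CC$ that assign each task to one of $k$ clusters. A step of k-cofactors moves each task $t$ to a cluster indexed by a largest entry of $a_t(\CC^\top\A)^{-1}$ \cite{kong21}. The score is proportional to the volume of the simplex of cluster means times the product of the cluster sizes. We will see that volume alone picks out the classes for all $p>2/3$, and that the cluster sizes raise the threshold.

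\begin{theorem}\label{thm:dmi}
Let $k\ge2$. Let $\ell$ be $p$-consistent with $\A$, with class sizes satisfying $\max_cn_c\le r\min_cn_c$.
\begin{description}
\item[Local] If $p>1-\frac1{2+r}$, then $\ell$ is a fixed point of k-cofactors, with no ties.
\item[Global] If $p>1-\frac1{2+\sqrt{r^2+7}}$, then $\ell$ is the unique maximizer of the score, up to renaming.
\item[Necessary] For every rational $r\ge1$ and $\frac12<p<1-\frac1{2+r}$, there is such an instance, with an honest crowd, in which $\ell$ is neither a fixed point nor a maximizer.
\end{description}
\end{theorem}

In this section $\rho=(1-p)/(2p-1)$, as in Lemma~\ref{lem:geometry}. The first two conditions read $\rho r<1$ and $\rho^2(r^2+7)<1$.

To prove the global statement, we expand a competitor's determinant by choosing one true class inside each of its clusters. For a map $\sigma:[k]\to[k]$, let $m(\sigma)$ be the number of classes outside its image. Each missed class costs a factor of $\rho$.

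\begin{lemma}\label{lem:volume}
Let $b_j\in K_{\sigma(j)}$ for all $j$, and let $x_c\in K_c$ for all $c$. Suppose that for each $c$ in the image of $\sigma$, we have $x_c=b_j$ for some $j\in\sigma^{-1}(c)$. Then
\[|\det(b_1,\dots,b_k)|\le\rho^{m(\sigma)}|\det(x_1,\dots,x_k)|.\]
\end{lemma}

\begin{proof}
Use $x_1,\dots,x_k$ as the basis. The rows chosen as some $x_c$ become unit vectors. From each of the other $m(\sigma)$ rows $b_j$, subtract the row $x_{\sigma(j)}$. By Lemma~\ref{lem:geometry}(iii), the difference lies in $\rho$ times the convex hull of the vectors $e_i-e_{i'}$. A matrix whose rows have the form $e_i$ or $e_i-e_{i'}$ is totally unimodular, so multilinearity gives the bound.
\end{proof}

In particular, for $p>2/3$ every largest simplex spanned by the data has one vertex in each class, whatever the class sizes.

To sum over $\sigma$ we need two inequalities. Let $(q_{jc})$ be a nonnegative $k\times k$ matrix whose columns sum to one. Put
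\[q^\sigma=\prod_jq_{j\sigma(j)},\qquad G_c=1-\sum_jq_{jc}^2,\qquad G=\sum_cG_c.\]
Sums over $\sigma$ range over the maps with $q^\sigma>0$.

\begin{lemma}\label{lem:min}
Let $w_{jc}\ge0$. Define $\omega_c(\sigma)$ as the minimum of $w_{jc}$ over $j\in\sigma^{-1}(c)$ if this set is nonempty, and over all $j$ with $q_{jc}>0$ otherwise. Then
\[\sum_\sigma q^\sigma\prod_c\omega_c(\sigma)\le\prod_c\sum_jq_{jc}w_{jc}.\]
\end{lemma}

\begin{proof}
Write $w_{jc}=\int_0^\infty\mathbf{1}[w_{jc}>\tau_c]\,d\tau_c$, with one variable $\tau_c$ for each column. Thresholding commutes with taking minima, so it suffices to treat weights in $\{0,1\}$.

Put $t_c=\sum_jq_{jc}w_{jc}\le1$. If some $t_c=0$, both sides vanish. Otherwise let $\tilde q_{jc}=q_{jc}w_{jc}/t_c$, whose columns sum to one. A map $\sigma$ that contributes to the left side uses only entries of weight one, and its image contains every $c$ with $t_c<1$. So
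\[q^\sigma=\tilde q^{\,\sigma}\prod_ct_c^{|\sigma^{-1}(c)|}\le\tilde q^{\,\sigma}\prod_ct_c.\]
Finally, $\sum_\sigma\tilde q^{\,\sigma}=\prod_j\sum_c\tilde q_{jc}\le1$ by the AM--GM inequality.
\end{proof}

\begin{lemma}\label{lem:miss}
For $0\le b\le1$, we have $\sum_\sigma q^\sigma b^{m(\sigma)}\le\exp(-(1-b)G/7)$.
\end{lemma}

\begin{proof}
Let $s_j=\sum_cq_{jc}$. These numbers sum to $k$, and we may assume that they are positive, since otherwise the left side is zero. Then $\prod_js_j=e^{-\Psi}$, where $\Psi=\sum_j(s_j-1-\ln s_j)$ is a sum of nonnegative terms.

Throw $k$ balls independently, with ball $j$ landing in bin $c$ with probability $\pi_{jc}=q_{jc}/s_j$. Let $N_c$ be the load of bin $c$, and let $m$ be the number of empty bins. The loads are negatively associated, so $\mathbb{E}\prod_cf_c(N_c)\le\prod_c\mathbb{E}f_c(N_c)$ for nonnegative nondecreasing functions $f_c$ \cite{dr}. Taking $f_c(0)=b$ and $f_c=1$ elsewhere gives
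\begin{equation}\label{eq:balls}
\sum_\sigma q^\sigma b^{m(\sigma)}=e^{-\Psi}\,\mathbb{E}b^m\le\exp\big(-\Psi-(1-b)\mathbb{E}m\big).
\end{equation}

Define $\phi(x)=\prod_j(1-x_j)-1+\sum_jx_j$ on $[0,1]^k$. Since $\sum_{j,c}\pi_{jc}=k$, we have $\mathbb{E}m=\sum_c\phi(\pi_{\cdot c})$. All partial derivatives of $\phi$ lie in $[0,1]$. Therefore
\[\mathbb{E}m\ge\sum_c\phi(\tfrac35q_{\cdot c})-\sum_{j,c}\max(\tfrac35q_{jc}-\pi_{jc},0)
=\sum_c\phi(\tfrac35q_{\cdot c})-\sum_j\max(\tfrac35s_j-1,0).\]
The last sum is at most $\Psi$, because $\ln s\le s/e\le2s/5$.

Let $E_2,E_3$ be the elementary symmetric polynomials of degrees two and three in the column $q_{\cdot c}$. Then $E_2=G_c/2$ and $E_3\le E_2/3$. Bonferroni's inequality gives
\[\phi(\tfrac35q_{\cdot c})\ge\tfrac9{25}E_2-\tfrac{27}{125}E_3\ge\tfrac{18}{125}G_c\ge\tfrac17G_c.\]
Thus $\mathbb{E}m\ge G/7-\Psi$. Substituting this into \eqref{eq:balls} proves the lemma.
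\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dmi}]
For the first two parts, use the true class means as the basis, which Lemma~\ref{lem:geometry}(i) allows. This multiplies all scores by a common factor and does not affect k-cofactors. The true assignment now has $\CC^\top\A=\mathrm{diag}(n_1,\dots,n_k)$.

\emph{Local.} Let a task of class $c$ have coordinates $\lambda$. Then k-cofactors compares the numbers $\lambda_j/n_j$. For $j\ne c$, Lemma~\ref{lem:geometry}(ii) gives $\lambda_j/n_j\le\rho r\lambda_c/n_c<\lambda_c/n_c$.

\emph{Global.} Consider any assignment, and let $Q$ be its score divided by the true score. Let $q_{jc}$ be the fraction of class $c$ that it puts in cluster $j$. When $q_{jc}>0$, let $\mu_{jc}\in K_c$ be the mean of these points, and put $w_{jc}=\|\mu_{jc}\|_2^2$.

The points of cluster $j$ sum to $\sum_cq_{jc}n_c\mu_{jc}$. Also $\prod_jn_{\sigma(j)}\le r^{m(\sigma)}\prod_cn_c$ for every $\sigma$. By multilinearity,
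\[Q\le\sum_\sigma q^\sigma r^{m(\sigma)}\,|\det(\mu_{1\sigma(1)},\dots,\mu_{k\sigma(k)})|.\]
Apply Lemma~\ref{lem:volume}, taking for $x_c$ a mean $\mu_{jc}$ that attains $\omega_c(\sigma)$. By Hadamard's inequality, $|\det(x_1,\dots,x_k)|\le\prod_c\omega_c(\sigma)^{1/2}$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:cs}
Q^2\le\Big(\sum_\sigma q^\sigma(\rho^2r^2)^{m(\sigma)}\Big)\Big(\sum_\sigma q^\sigma\prod_c\omega_c(\sigma)\Big).
\end{equation}
Lemma~\ref{lem:geometry}(iii) implies $\|\mu_{jc}-\mu_{j'c}\|_2^2\le2\rho^2$. Since $\sum_jq_{jc}\mu_{jc}=e_c$,
\[\sum_jq_{jc}w_{jc}=1+\sum_{j<j'}q_{jc}q_{j'c}\|\mu_{jc}-\mu_{j'c}\|_2^2\le1+\rho^2G_c.\]
Bounding the two factors in \eqref{eq:cs} by Lemmas~\ref{lem:miss} and~\ref{lem:min}, we obtain
\[Q^2\le\exp\Big(-\frac{1-\rho^2(r^2+7)}7\,G\Big).\]
So $Q<1$ whenever $G>0$. If $G=0$, no class is split. Then either the assignment is a renaming of $\ell$, or it has an empty cluster and score zero.

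\emph{Necessary.} Take $N$ large with $rN$ an integer, and let $\St=\mathbf{I}$. Class 1 has $rN-1$ rows equal to $e_1$ and one row $a_t=pe_1+(1-p)e_2$. Class 2 has $N$ rows equal to $(1-p)e_1+pe_2$. Each class $c\ge3$ has $N$ rows equal to $e_c$.

Let $\alpha=(pN+1-p)/((r+1)N)$ be the average second coordinate over the first two classes. Keep the other classes intact, and split the first two classes into a cluster 2, called $W$, and its complement. The determinant is
\[(r+1)N^{k-1}\sum_{i\in W}(a_i(2)-\alpha).\]
It is positive for the true labeling. The assumption on $p$ says that $1-p>p/(r+1)$, so $1-p>\alpha$ for large $N$. Moving $t$ to cluster 2 therefore increases the determinant, and $\ell$ is not a maximizer. By the matrix determinant lemma, this move multiplies the determinant by $1+v_2-v_1$, where $v=a_t(\CC^\top\A)^{-1}$. Hence $v_2>v_1$, and $\ell$ is not a fixed point either.
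\end{proof}

\section{Conclusion and Discussion}

Robustness to unknown strategies raises the required honest majority from one half to two-thirds. This value does not depend on the number of options or on the class sizes, and it is the threshold for both identifiability and efficient computation. DMI-clustering also tolerates an amount of disagreement that does not depend on the number of options, but the amount is only $1/(r+2+O(1/r))$ at imbalance $r$.

We have not determined the global threshold of DMI-clustering exactly. The gap is widest for balanced classes, where our bounds are $2/3$ and about $0.793$. We conjecture that the lower bound $1-1/(2+r)$ is the truth. Two other questions remain: whether less than two-thirds suffices when every class contains one very easy task, and how many exceptional tasks an efficient method can tolerate.

\begin{thebibliography}{99}
\bibitem{agkm} S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization -- provably. STOC, 2012.
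\bibitem{brrt} V. Bittorf, B. Recht, C. R\'e and J. A. Tropp. Factoring nonnegative matrices with linear programs. NIPS, 2012.
\bibitem{bv} S. C. Brubaker and S. S. Vempala. Isotropic PCA and affine-invariant clustering. FOCS, 2008.
\bibitem{cdd} A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.} 22, 2009.
\bibitem{ds} A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics} 28, 1979.
\bibitem{dr} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures \& Algorithms} 13, 1998.
\bibitem{ev} E. Elhamifar and R. Vidal. Sparse subspace clustering. CVPR, 2009.
\bibitem{frongillo} R. Frongillo. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618, 2026.
\bibitem{gl} N. Gillis and R. Luce. Robust near-separable nonnegative matrix factorization using linear optimization. \emph{JMLR} 15, 2014.
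\bibitem{kong20} Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. SODA, 2020.
\bibitem{kong21} Y. Kong. Information elicitation meets clustering. arXiv:2110.00952, 2021.
\bibitem{mizutani} T. Mizutani. Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability. arXiv:2109.02863, 2021.
\bibitem{prelec} D. Prelec, H. S. Seung and J. McCoy. A solution to the single-question crowd wisdom problem. \emph{Nature} 541, 2017.
\bibitem{schinzel} A. Schinzel. An inequality for determinants with real entries. \emph{Colloq. Math.} 38, 1978.
\bibitem{vv} L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.
\bibitem{vavasis} S. A. Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM J. Optim.} 20, 2009.
\bibitem{winter} M. E. Winter. N-FINDR: an algorithm for fast autonomous spectral end-member determination in hyperspectral data. \emph{Proc. SPIE} 3753, 1999.
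\end{thebibliography}

\end{document}
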